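\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{\textbf{Criterion D1 and Monotone Equilibrium\\ in Matching Markets with Signaling:\\ A Short Proof and a Correction}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han, Sam, and Shin (2024) state that a competitive signaling equilibrium is monotone in the stronger set order if and only if it passes Criterion D1. We give a short proof based on one observation: under single crossing, the set of types that survive D1 rises with the action. We keep their assumption on senders and make explicit three conditions that their argument uses but their statement omits. Receivers' strict single crossing holds in expected utility, there is positive mass between any two sender types, and some type survives D1 at each off-path action. The statement is false if any one of the three is omitted. The implication from D1 to monotonicity needs only the first, so it also covers finite type sets.
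\end{abstract}

\section{Introduction}

When senders act before they are matched, what a receiver offers depends on what he infers from a sender's action. Equilibrium does not restrict this inference at actions that nobody takes. One remedy is to ask which types are most tempted by such an action, as Criterion D1 does. Another is to require that higher actions signal higher types. The main theorem of Han, Sam, and Shin (2024, Theorem 2; henceforth HSS) says that the two remedies agree: a competitive signaling equilibrium (CSE) passes D1 exactly when its actions, beliefs, reactions, and matching are monotone in the stronger set order.\footnote{Numbered references are to the version of arXiv:2109.03370 dated January 26, 2024.}

\paragraph{A short proof}

HSS first show that behavior on the equilibrium path is monotone. They then compute the D1 belief at each kind of off-path action, with cases for the jumps of the senders' strategy, the entry threshold, and the two ends of the type set. A second case analysis, using one-sided limits, computes the monotone belief and finds the same answer. A monotone selection theorem handles the matching.

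We compute neither belief. Attach to each action the types who choose it or, if there are none, the types who survive D1 there. A single revealed-preference comparison shows that this correspondence is monotone (Proposition \ref{prop:key}). Monotone actions and monotone beliefs both follow at once. The converse comes from inserting one type between a believed type and a survivor. The proof takes no limits, does not classify off-path actions, and invokes no outside theorem.

\paragraph{Conditions for the equivalence}

The theorem cannot be proved exactly as printed, because it has counterexamples (Proposition \ref{prop:ex}). We prove it under HSS's assumption on senders and three conditions on which their own proof relies.
\begin{enumerate}
\item Strict single crossing holds for a receiver's \emph{expected} utility. HSS infer this from an assumption on realized utility that does not imply it. It does hold in their quasilinear model.
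\item There is positive mass between any two sender types. HSS use this when they choose intermediate types and take limits of supports.
\item Some type survives D1 at each off-path action. HSS eliminate all types but one and take the survival of the last for granted.
\end{enumerate}
The implication from D1 to monotonicity uses only the first condition, and the converse only the other two. We do not revisit HSS's application to the existence and uniqueness of equilibrium.

\subsection{Related literature}

Criterion D1 is due to Banks and Sobel (1987) and Cho and Kreps (1987). The closest precedent for our argument is in Cho and Sobel (1990). They use single crossing to compare an off-path action with an action chosen in equilibrium, and so exclude types on the wrong side of the type who chooses it. Ramey (1996) extends their analysis to a continuum of types, and HSS follow the same route. We instead compare two arbitrary actions, both of which may be off the path. We know of no earlier statement of Proposition \ref{prop:key} and of no proof of the theorem other than that of HSS. Bernheim and Severinov (2003) and Kartik (2009) build monotonicity into a variant of D1, whereas here it is a conclusion.

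Several ingredients are borrowed. The assumption on senders comes from Liu and Pei (2020). The observation that a costlier action must earn a higher reaction appears there and in HSS. The device of inserting an intermediate type is from HSS, and our use of it reflects the familiar fact that the jumps of a monotone function can be filled in only one way. The revealed-preference reasoning is that of Milgrom and Shannon (1994). Expressing D1 through indifference thresholds, as in Proposition \ref{prop:surv}, is standard; see Vaccari (2026) for a recent instance. Quah and Strulovici (2012) and Kartik, Lee, and Rappoport (2024) study the failure of single crossing to pass to expectations, which underlies our third example.

\section{Competitive signaling equilibrium}

There are unit masses of senders and receivers. Sender types $z\in Z$ have distribution $G$ and receiver types $x\in X$ have distribution $H$. A sender chooses an action $s\in S$, and her partner chooses a reaction $t\in T$. She gets $u(t,s,z)$ and he gets $g(t,s,z,x)$. Staying out yields zero, and a sender stays out by taking the least action $\eta$.

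The sets $S,T,X,Z$ are totally ordered, and $Z$ has at least two elements and carries the order topology. As usual, beliefs are Borel probability measures concentrated on their supports, and expected utilities are finite.

Let $\sigma:Z\to S$ give the senders' actions and $\mu:S\to\Delta(Z)$ the beliefs. An action is \emph{on the path} if it lies in $\sigma(Z)$. For $s\in S^*:=\sigma(Z)\setminus\{\eta\}$, let $\tau(s)$ be the reaction to $s$, let $m(s)$ be the set of receiver types matched with $s$, and put
\[
V(s,x):=\mathbb E_{\mu(s)}\,g(\tau(s),s,z,x).
\]
The payoff $U(z)$ of type $z$ is $u(\tau(\sigma(z)),\sigma(z),z)$ if she enters and $0$ otherwise.

\begin{definition}
$\{\sigma,\mu,\tau,m\}$ is a \emph{CSE} if the following hold.
\begin{enumerate}
\item[(E1)] $U(z)\ge 0$ and $U(z)\ge u(\tau(s),s,z)$ for all $z\in Z$ and $s\in S^*$.
\item[(E2)] If $x\in m(s)$, then $s$ maximizes $V(\cdot,x)$ on $S^*$ and $V(s,x)\ge0$. A receiver stays out only if no action in $S^*$ gives him a positive payoff.
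\item[(E3)] For $s$ on the path, $\mu(s)$ is $G$ conditioned on $\sigma^{-1}(s)$ if this set has positive mass. Otherwise $\supp\mu(s)=\cl\sigma^{-1}(s)$.
\item[(E4)] Each Borel subset of $S^*$ attracts equal masses of senders and receivers. No sender and receiver can both strictly gain by matching at some reaction in $T$, with the sender either keeping her action in $S^*$ or, if the receiver is in the market, switching to an off-path action. The receiver evaluates such a match using $\mu$.
\end{enumerate}
\end{definition}

Our proof of the theorem uses only (E1)--(E3).

\section{Stronger monotone CSE}

\begin{definition}[Criterion D1]\label{def:D1}
At an off-path action $s$, a type $w\ne z$ \emph{eliminates} $z$ if
\[
u(t,s,z)\ge U(z)\ \Longrightarrow\ u(t,s,w)>U(w)\qquad\text{for all }t\in T.
\]
A type \emph{survives} at $s$ if no other type eliminates her. A CSE \emph{passes D1} if, at each off-path $s$, every type in $\supp\mu(s)$ survives.\footnote{Definition 4 of HSS, with the implication required for all $t$ as their text explains, asks that $\supp\mu(s)\subset Z'$ for every non-empty $Z'$ containing all survivors. This is the same requirement: if nobody survives, every singleton qualifies as $Z'$ and no belief complies. Another convention leaves the belief free in that case. The two conventions agree when D1 is satisfiable.} D1 is \emph{satisfiable} at a CSE if some type survives at each off-path action.
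\end{definition}

\begin{definition}[Stronger monotone CSE]
Write $A\le_c B$ if $a\le b$ for all $a\in A$ and $b\in B$. A correspondence $M$ is \emph{non-decreasing} if $s<s'$ implies $M(s)\le_c M(s')$. The belief function $\mu$ is non-decreasing if $\supp\mu$ is. A CSE is \emph{stronger monotone} if $\sigma,\mu,\tau$, and $m$ are non-decreasing.
\end{definition}

The first assumption below is implied by Assumption A of HSS. The second replaces their Assumption B, which we recall in Section \ref{sec:ex}. The third holds when $Z$ is a real interval and $G$ has full support.

\begin{description}
\item[Assumption A] $u$ is strictly increasing in $t$, strictly decreasing in $s$, and strictly increasing in $z$ when $s\ne\eta$. If $t<t'$ and $s<s'$, and a sender type weakly prefers $(t',s')$ to $(t,s)$, then every higher type strictly prefers it.
\item[Assumption B$'$] Let $t<t'$ and $s<s'$, and let $\nu\ne\nu'$ be beliefs with $\supp\nu\le_c\supp\nu'$. If a receiver type weakly prefers $(t',s',\nu')$ to $(t,s,\nu)$ in expected utility, then every higher type strictly prefers it.
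\item[Assumption C] $G(\{w: z<w<z'\})>0$ whenever $z<z'$.
\end{description}

An \emph{option} $o$ is either a pair $(t,s)$, worth $u(o,z):=u(t,s,z)$, or staying out, which has action $\eta$ and is worth $u(o,z):=0$. By (E1), no type $w$ values anybody's equilibrium option above $U(w)$.

\begin{lemma}\label{lem:sort}
Under Assumption A, if $o'$ has a higher action than $o$ and $z'<z$, then $u(o',z')\ge u(o,z')$ implies $u(o',z)>u(o,z)$.
\end{lemma}

\begin{proof}
The action of $o'$ exceeds $\eta$, so $o'$ is a pair. If $o$ is staying out, use that $u$ increases in the type. If $o$ is a pair, the premise forces $o'$ to have the higher reaction, and the last part of Assumption A applies.
\end{proof}

Given a CSE, define
\[
\Gamma(s):=\begin{cases}\sigma^{-1}(s)&\text{if $s$ is on the path,}\\ \{z: z\text{ survives at }s\}&\text{otherwise.}\end{cases}
\]

\begin{proposition}\label{prop:key}
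Under Assumption A, $\Gamma$ is non-decreasing in every CSE.
\end{proposition}

\begin{proof}
If $z\in\Gamma(s)$ and $w\ne z$, there is an option $o$ with action $s$ such that
\begin{equation}\label{eq:w}
u(o,z)\ge U(z)\quad\text{and}\quad u(o,w)\le U(w).
\end{equation}
Off the path, this says that $w$ does not eliminate $z$. On the path, take the equilibrium option of $z$.

Suppose that $s<s'$, $z\in\Gamma(s)$, $z'\in\Gamma(s')$, and $z'<z$. Applying \eqref{eq:w} to each of the two types against the other gives options $o,o'$ with actions $s,s'$ such that
\[
u(o',z')\ge U(z')\ge u(o,z')\quad\text{and}\quad u(o',z)\le U(z)\le u(o,z).
\]
This contradicts Lemma \ref{lem:sort}.
\end{proof}

\begin{theorem}[Stronger Monotone CSE Theorem]\label{thm:main}
Let Assumption A hold and fix a CSE.
\begin{enumerate}
\item[(i)] If it passes D1, then $\sigma,\mu$, and $\tau$ are non-decreasing. Under Assumption B$'$, so is $m$.
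\item[(ii)] If Assumption C holds, D1 is satisfiable, and $\mu$ is non-decreasing, then it passes D1.
\end{enumerate}
Hence, under Assumptions A, B$'$, and C, a CSE at which D1 is satisfiable is stronger monotone if and only if it passes D1.
\end{theorem}

\begin{proof}
Since $z\in\Gamma(\sigma(z))$ for all $z$, Proposition \ref{prop:key} makes $\sigma$ non-decreasing. For $s<s'$ in $S^*$, a type who chooses $s'$ weakly prefers $(\tau(s'),s')$ to $(\tau(s),s)$, so $\tau(s)<\tau(s')$.

(i) We have $\supp\mu(s)\subset\cl\Gamma(s)$ for every $s$, by (E3) on the path and by D1 off it. The relation $\le_c$ passes to closures, so $\mu$ is non-decreasing by Proposition \ref{prop:key}.

Let $s<s'$ in $S^*$. If $\mu(s)=\mu(s')$, their common support would be a single type, who by (E3) would choose both actions. So the beliefs differ, and Assumption B$'$ applies to $(\tau(s),s,\mu(s))$ and $(\tau(s'),s',\mu(s'))$. By (E2), a receiver in $m(s')$ weakly prefers the latter. Every higher receiver then strictly prefers it and is not in $m(s)$. Thus $m(s)\le_c m(s')$.

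(ii) Every type $w$ lies in $\supp\mu(\sigma(w))$. This is immediate from (E3) if the set $I=\sigma^{-1}(\sigma(w))$ is null or a single point. Otherwise $I$ is a non-degenerate interval, because $\sigma$ is monotone, and by Assumption C each neighborhood of $w$ meets $I$ in positive mass.

Let $s$ be off the path and $z\in\supp\mu(s)$, and choose a survivor $r\in\Gamma(s)$. Any type $w$ belongs to both $\supp\mu(\sigma(w))$ and $\Gamma(\sigma(w))$, and both $\mu$ and $\Gamma$ are non-decreasing. Hence $w\le\min\{z,r\}$ if $\sigma(w)<s$, and $w\ge\max\{z,r\}$ if $\sigma(w)>s$. As $\sigma(w)\ne s$, no type lies strictly between $z$ and $r$. Assumption C gives $z=r$, so $z$ survives.
\end{proof}

\begin{remark}
The proof of (ii) shows that $\mu(s)$ is the point mass on the unique survivor $r$, and that $r$ separates the types who act below $s$ from those who act above it. So $r$ is the type at which $\sigma$ jumps over $s$, or an endpoint of $Z$. This recovers Proposition 1 of HSS under the hypotheses of (ii).
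\end{remark}

\begin{remark}
Assumption B$'$ enters only through the strict single crossing of $V$ on $S^*\times X$ in the equilibrium at hand. This is the property to which HSS apply the monotone selection theorem, and it can replace Assumption B$'$ in Theorem \ref{thm:main}.
\end{remark}

\section{Quasilinear utility}

We now derive the hypotheses of Theorem \ref{thm:main} from primitives. The proofs for this section and the next are in the appendix. The proof above does not depend on them.

\begin{lemma}\label{lem:id}
Assumption B$'$ holds if, for all $x<x'$, the difference $g(t,s,z,x')-g(t,s,z,x)$ is non-decreasing in $(t,s)$ and strictly increasing in $z$.
\end{lemma}

A ceiling on reactions can make D1 unsatisfiable. If an on-path action already earns $\max T$, then any higher action leaves every type strictly worse off at every feasible reaction, and all types are eliminated vacuously.

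However, Section 3 never uses the feasibility of the reactions in Definition \ref{def:D1}. Its results remain valid when D1 is \emph{tested on} a larger totally ordered set $\hat T\supseteq T$ on which $u$ is defined and satisfies Assumption A. This means that $\hat T$ replaces $T$ in Definition \ref{def:D1} and nowhere else. Taking $\hat T=T$ gives the original criterion.

\begin{proposition}\label{prop:surv}
Let $Z$ be a compact real interval. Suppose that $u$ is continuous in $z$ and that each $u(\cdot,s,z)$ is a strictly increasing map from $\hat T$ onto $\mathbb R$. Then D1, tested on $\hat T$, is satisfiable at every CSE.
\end{proposition}

\begin{corollary}\label{cor:ql}
Let $u=t-c(s,z)$ and $g=v(x,s,z)-t$, with $S=\mathbb R_+$ and any $T\subset\mathbb R$. Let $Z$ be a compact real interval on which $G$ has full support. Suppose that
\begin{enumerate}
\item[(a)] $c$ is real-valued, continuous in $z$, strictly increasing in $s$, and strictly decreasing in $z$ for $s>0$, and $-c$ is strictly supermodular;
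\item[(b)] $v$ is supermodular, and strictly supermodular in $(z,x)$.
\end{enumerate}
Then a CSE is stronger monotone if and only if it passes D1 tested on $\mathbb R$.
\end{corollary}

\section{The role of the three conditions}\label{sec:ex}

Assumption B of HSS requires $g$ to be supermodular in $(t,s,z)$, to be increasing in $x$, and to have the single crossing property in $((t,s,z);x)$ and the strict single crossing property in $(z;x)$.\footnote{Single crossing in $(a;x)$ means that a weak (strict) preference for $a'>a$ remains weak (strict) at higher $x$. Strict single crossing means that a weak preference becomes strict.} Their theorem asserts the equivalence under their Assumptions A and B alone.

\begin{proposition}\label{prop:ex}
Each of the following occurs in a market satisfying Assumptions A and B of HSS.
\begin{enumerate}
\item Assumption B$'$ holds and D1 is satisfiable, but a stronger monotone CSE fails D1.
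\item Assumptions B$'$ and C hold, but a stronger monotone CSE fails D1. If beliefs are instead left free when nobody survives, then a CSE that is not stronger monotone passes D1.
\item Assumption C holds and a CSE has no off-path actions, so that it passes D1, but its matching is not non-decreasing.
\end{enumerate}
\end{proposition}

The third example does not rely on ties. All receivers other than two threshold types have a unique best choice.

\section{Concluding remarks}

Survival under D1 gives a type the same two inequalities, \eqref{eq:w}, that an equilibrium choice gives her. The argument that sorts senders on the path therefore sorts beliefs off it, on any totally ordered type set. The converse holds when some type survives at each off-path action and the type distribution has no gaps, because a monotone belief then has no other type on which to put weight.

\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

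\section{Proof of Lemma \ref{lem:id}}

Fix $x<x'$ and let $d(t,s,z)$ be the stated difference. Take $t,t',s,s',\nu,\nu'$ as in Assumption B$'$. Then
\[
\mathbb E_\nu\, d(t,s,z)<\mathbb E_{\nu'}\,d(t,s,z)\le\mathbb E_{\nu'}\,d(t',s',z).
\]
The first inequality holds because $d$ is strictly increasing in $z$ and the supports are ordered; equality would force $\nu$ and $\nu'$ to be the same point mass. So the expected gain from $(t',s',\nu')$ over $(t,s,\nu)$ is strictly larger for $x'$ than for $x$. \qed

\section{Proofs of Proposition \ref{prop:surv} and Corollary \ref{cor:ql}}

Fix an off-path $s$ and define $\theta(z)\in\hat T$ by $u(\theta(z),s,z)=U(z)$. By (E1), $U$ is the pointwise maximum of the continuous functions $u(o,\cdot)$ over equilibrium options $o$, so it is lower semicontinuous. The sets
\[
\{z:\theta(z)\le t\}=\{z:u(t,s,z)\ge U(z)\},\qquad t\in\theta(Z),
\]
are therefore closed, non-empty, and nested. By compactness they share a point $r$, which minimizes $\theta$. At the reaction $\theta(r)$, type $r$ is indifferent and no type strictly gains. So $r$ survives, which proves the proposition.

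For the corollary, (a) gives Assumption A on $\hat T=\mathbb R$, and (b) gives Assumption B$'$ by Lemma \ref{lem:id}. Full support gives Assumption C, and Proposition \ref{prop:surv} gives satisfiability. Theorem \ref{thm:main} applies. \qed

\section{Proof of Proposition \ref{prop:ex}}

In all three examples $u=t-s/z$ with $s,z\ge1$, so Assumption A holds. The null action is $\eta=1$, types are uniformly distributed, and on-path beliefs follow Bayes' rule. In each, $g$ strictly decreases in $t$. A sender who keeps her action gains only from a higher reaction, so by (E2) no receiver gains along with her. For (E4), it remains to check only market clearing and off-path actions.

In Examples 1 and 2, $S=\{1,2,3\}$, $X=[0,4/5]$, and $g=xz-t$. Assumption B holds, and so does Assumption B$'$ by Lemma \ref{lem:id}.

\paragraph{Example 1}
Let $Z=\{1,3\}$ and $T=\mathbb R$. Type 1 stays out, and type 3 chooses $s=3$ with $\tau(3)=6/5$, so $U(3)=1/5$. Receivers with $x\ge2/5$ enter, which clears the market. Let $\mu(2)$ be the point mass on type 1.

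At $s=2$, type 1 weakly gains when $t\ge2$, and type 3 when $t\ge13/15$. A receiver in the market gains only if $x-t>3x-6/5$, which requires $t<2/5$. So this is a CSE, and it is stronger monotone. But at $s=2$ type 3 survives and eliminates type 1, so the CSE fails D1.

\paragraph{Example 2}
Let $Z=[1,3]$ and $T=\{1\}$. Types $z\ge2$ choose $s=2$ and the rest stay out. Since $V(2,x)=5x/2-1$, receivers with $x\ge2/5$ enter, which clears the market.

Every type strictly loses from $s=3$. Hence nobody survives there, and any $\mu(3)$ completes a CSE. With the point mass on type 3, the CSE is stronger monotone and fails D1. With the point mass on type 1, it is not stronger monotone, yet it passes D1 under the alternative convention.

\paragraph{Example 3}
Let $Z=[1,5]$, $X=[5,9]$, $T=[2,4]$, and $S=\{1,a,b\}$ with $a=5.02$ and $b=9.46$. For a constant $L$ chosen below, let
\[
g=x+y-\frac{xy^2}{100}-L,\qquad y:=z-t\in[-3,3].
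\]
This function is strictly increasing in $x$, and strictly increasing and concave in $y$. Concavity makes it supermodular in $(t,s,z)$. All receivers rank the triples $(t,s,z)$ by $z-t$, which gives both single crossing properties. So Assumption B holds.

Set $\tau(a)=2.51$ and $\tau(b)=3.99$. It is then optimal for senders in $[1,2)$ to stay out, for those in $[2,3)$ to choose $a$, and for those in $[3,5]$ to choose $b$. At $a$, the variable $y$ has mean $-0.01$ and variance $1/12$. At $b$, it has mean $0.01$ and variance $1/3$. Therefore
\[
V(b,x)-V(a,x)=\frac{8-x}{400}.
\]
Choose $L$ so that $V(b,6)=0$. Receivers below $6$ stay out, and we may take $m(b)=[6,8)$ and $m(a)=[8,9]$. These sets have masses $1/2$ and $1/4$, so the market clears. Every action is on the path, so this is a CSE and it passes D1. Yet $a<b$, while $m(a)$ lies strictly above $m(b)$. \qed

\end{document}
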